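# Geometric QQ-Plots for the Sum of Random Vectors. Uniform Bounds for the Gaussian and $d$-Normex Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric QQ-plots are used to assess approximations of the distribution of a sum of $n$ iid random vectors in $\mathbb R^d$, $d\ge2$. We ask how far such a plot is from the diagonal when all levels are included. For the Gaussian approximation, under a finite third moment and a nonsingular covariance, this distance is bounded independently of $n$. This is a Berry–Esseen theorem for geometric quantiles that is uniform in the level, and for $d\ge4$ it has a dimension-free form. If the norm of the summands is regularly varying with tail index $\alpha\in(2,3)$, the same distance is infinite for every $n$. For the $d$-Normex approximation we prove that it is finite for every $\alpha>1$, under a nondegeneracy condition and a small-ball condition on the tail. For $\alpha\in(2,3)$, the normalized quantiles then agree uniformly at rate $n^{-1/2+(3-\alpha)/\alpha}$, up to a slowly varying factor, and this rate is exact for nonnegative vectors. When the variance is infinite, the error tends to zero at extreme levels. An example in dimension $d\ge3$ shows that the threshold $1$ cannot be lowered.

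*AMS classification:* 60F05; 60G70; 62H05; 62G30.

## 1 Introduction

**Motivation.** For a sum $S_n=X_1+\dots+X_n$ of iid heavy-tailed terms, the central limit theorem is slow or does not apply. The Normex method keeps the largest terms and uses a Gaussian law for the others. It was developed for real variables by Kratz (2014); see also Müller (2019). Kratz and Prokopenko (2021) extended it to vectors under the name $d$-Normex.

They support the method in two ways. The first is a theorem: when the tail index $\alpha$ lies in $(2,3]$, the error on convex sets is at most $L(n)n^{-1/2+(3-\alpha)/\alpha}$, with $L$ slowly varying. The second is a series of QQ-plots built on geometric quantiles (Chaudhuri 1996; Dhar et al. 2014). These plots stay close to the diagonal even at extreme levels, and even for $\alpha=1.5$.

The theorem does not account for the behavior at extreme levels. The geometric quantile $Q_X(u)$ is indexed by the open unit ball and goes to infinity as $|u|\to1$. The distance of the complete plot from the diagonal is measured by
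$$
\mathsf D(X,X'):=\sup_{|u|<1}|Q_X(u)-Q_{X'}(u)|. \tag{1}
$$
A uniform bound on probabilities does not control (1). For instance, $\mathcal N(0,I)$ and $\mathcal N(0,(1+\varepsilon)I)$ are close in total variation, but their distance (1) is infinite.

Two lines of work come closest to this problem. Berry–Esseen bounds on convex sets are now very precise (Bentkus 2003; Ling 2026), but the example above applies to them too. Extreme geometric quantiles have been studied by Girard and Stupfler (2015, 2017), Paindaveine and Virta (2021) and Singha et al. (2023, 2026). Under finite variance, their leading term depends only on the covariance. Under a third moment, the next term is given in Singha et al. (2023, Theorem 2.5), where the case of a finite variance without a third moment is noted as a gap. These results describe one fixed law as $|u|\to1$. We know of no bound on (1) for approximations of sums.

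**Goal of the study.** We ask when (1) is finite for the Gaussian and $d$-Normex approximations of $S_n$, and how large it is. Let $a_n$ denote the typical size of the largest summand. Under the three conditions of Section 4.1 (regular variation, nondegeneracy and a small-ball bound), our results for the unnormalized sum read as follows.

| Tail index | Gaussian | $d$-Normex |
|---|---|---|
| $\alpha>3$ | $O(1)$ | $O(1)$ |
| $2<\alpha<3$ | $\infty$ for every $n$ | at most $L(n)\,n^{(3-\alpha)/\alpha}$, exact for nonnegative vectors |
| $1<\alpha<2$ | not defined | $O(a_n)$, and the error vanishes as $\lvert u\rvert\to1$ |

Keeping a single summand thus lowers the critical tail index from $3$ to $1$. The Gaussian upper bound needs only a third moment and a nondegenerate covariance. It has no analogue in dimension one.

**Structure of the paper.** Section 2 gives the notations and three lemmas on geometric quantiles. Section 3 treats the Gaussian approximation, and Section 4 the $d$-Normex one, with examples. Section 5 concludes. Appendix A recalls the classical results we use. The proofs are in Appendix B.

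## 2 Framework

### 2.1 Context and notations

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. The vectors $X_1,\dots,X_n$ are iid copies of $X$, with mean $\mu$ and covariance $\Sigma$ when these exist. We write $Z_n$ for a $\mathcal N(n\mu,n\Sigma)$ vector and $G$ for a standard Gaussian vector.

**Geometric quantiles –** Put $\psi(x)=x/|x|$ and $\psi(0)=0$. For a unit vector $v$, put $\psi_v=\langle\psi,v\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to $v$. Define
$$
g_X(q)=\mathbb E(|q-X|-|X|),\qquad R_X(q)=\mathbb E\,\psi(q-X).
$$
The *rank* $R_X(q)$ is a subgradient of the convex function $g_X$ at $q$.

We consider quantiles only for laws that are not carried by a line. In that case $g_X$ is strictly convex. For $|u|<1$, the function $g_X(q)-\langle u,q\rangle$ has a unique minimizer $Q_X(u)$, and $|Q_X(u)|\to\infty$ as $|u|\to1$ (Paindaveine and Virta 2021, Lemma 1 and Theorems 1–2). Moreover $|R_X(q)|<1$ and $Q_X(R_X(q))=q$. The distance (1) is unchanged by a common translation and is homogeneous under a common dilation.

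**The $d$-Normex approximation –** Let $\|\cdot\|$ be any norm for which $\|X\|$ has a continuous distribution. Let $M$ be the summand of largest norm, and $H=\|M\|$. Let $\mu(y)$ and $\Sigma(y)$ be the mean and covariance of $X$ given $\|X\|\le y$.

Given $M$, the vector $S_n-M$ is distributed as a sum of $n-1$ iid vectors from this truncated law, with $y=H$ (Kratz and Prokopenko 2021, Lemma 2.2). The $d$-Normex vector $N_n$ (their Definition 3.1) is defined by
$$
\mathcal L(N_n-M\mid M)=\mathcal N\big((n-1)\mu(H),\,(n-1)\Sigma(H)\big).
$$

### 2.2 Preliminary results on ranks and quantiles

The first lemma gives upper bounds on (1).

**Lemma 2.1.** *Let $\delta>0$, and consider the following condition at a point $q$:*
$$
\langle R_X(q+\delta v)-R_{X'}(q),v\rangle\ge0\quad\text{for all unit vectors }v. \tag{2}
$$

- *(i) If (2) holds for all $q$, then $\mathsf D(X,X')\le\delta$.*
- *(ii) If (2) holds for $|q|\ge\delta/2$, then $\mathsf D(X,X')\le2\delta$.*
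- *(iii) If (2) holds for all large $|q|$, then $\limsup_{|u|\to1}|Q_X(u)-Q_{X'}(u)|\le\delta$.*

The second gives lower bounds. Its proof uses the description of quantiles by convex duality, as in Koltchinskii (1997).

**Lemma 2.2.** *Suppose that $X-X'$ is integrable with mean zero, and put $w(q)=\mathbb E(|q-X|-|q-X'|)$. Then*
$$
|w(q)|\le\mathsf D(X,X')\,\max\big(1-|R_X(q)|,\ 1-|R_{X'}(q)|\big).
$$
*Moreover, for $q\ne0$,*
$$
1-|R_X(q)|\le1-\langle R_X(q),\psi(q)\rangle\le2\,\mathbb E\min(1,|X|^2/|q|^2). \tag{3}
$$

The third is a non-uniform Berry–Esseen inequality for ranks. Its proof uses Lindeberg's replacement and the classical method of compositions (see Sazonov 1981).

**Lemma 2.3.** *Let $2<p\le3$. Let $T$ be the sum of $m$ iid copies of a centered vector $Y$, and let $Z$ be centered Gaussian with the covariance of $T$. Put $\sigma^2=m\mathbb E|Y|^2>0$ and $\beta_p=m\mathbb E|Y|^p<\infty$. Then*
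$$
|R_T(q)-R_Z(q)|\le C\,\frac{\sigma^p+\beta_p}{(\sigma+|q|)^p}. \tag{4}
$$
*If in addition $\operatorname{Cov}(T)\succeq\theta\sigma^2I$ with $\theta>0$, then*
$$
|R_T(q)-R_Z(q)|\le C(d,\theta)\,\frac{\beta_p}{(\sigma+|q|)^p}. \tag{5}
$$

These lemmas are proved in Appendix B.1.

## 3 A first approximation: the Gaussian one

### 3.1 Rate of convergence

**Theorem 3.1.** *Assume $\mathbb E|X|^3<\infty$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. The following bounds hold for every $n\ge1$.*

*(i) If $d\ge4$ and $\lambda_4>0$, then, with an absolute constant $C$,*
$$
\mathsf D(S_n,Z_n)\le C\,\frac{\mathbb E|X-\mu|^3}{\lambda_4+\dots+\lambda_d}.
$$

*(ii) If $d\ge2$ and $\lambda_d\ge\theta\operatorname{tr}\Sigma>0$, then*
$$
\mathsf D(S_n,Z_n)\le C(d,\theta)\,\frac{\mathbb E|X-\mu|^3}{\operatorname{tr}\Sigma}.
$$

The proof is in Appendix B.2, and its idea is the following. At a large distance $\rho$ from the mean, the two rank functions differ by $O(n\rho^{-3})$, because the first two moments agree. At the same point, the curvature of $g_{Z_n}$ in any direction is at least of order $n\rho^{-3}$, because of the variance in the *orthogonal* directions. The quantile error is controlled by the ratio of these two quantities, in which both $n$ and $\rho$ cancel.

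**Remark 3.1.**

- (i) After normalization by $\sqrt n$, the quantile error is $O(n^{-1/2})$ uniformly over the open unit ball. No smoothness is assumed, so lattice laws are covered.
- (ii) The statement fails for $d=1$, where there is no orthogonal direction. The quantiles of a bounded sum are then bounded, while the Gaussian ones are not.

### 3.2 Discussion of the third moment

**Proposition 3.1.** *Let $X$ be centered, square integrable and not carried by a line.*

*(i) If $\mathbb E|X|^3<\infty$, then for every $n$ and every unit vector $v$,*
$$
\mathsf D(S_n,Z_n)\ge\big|\mathbb E[\langle X,v\rangle|X_\perp|^2]\big|\,\big/\,\mathbb E|X_\perp|^2 .
$$

*(ii) If $\mathbb E|X|^p=\infty$ for some $p<3$, then $\mathsf D(S_n,Z_n)=\infty$ for every $n$.*

For non-atomic laws, (i) can also be read from the expansion of Singha et al. (2023).

**Example 3.1.** Let $X=(\xi,G_2,\dots,G_d)$ have independent standardized components, the $G_j$ being Gaussian. With $v=(1,1,0,\dots,0)/\sqrt2$, the lower bound in (i) equals $|\mathbb E\xi^3|/(2^{3/2}(d-1))$. For $d\ge4$, Theorem 3.1(i) gives the upper bound $C(\mathbb E|\xi|^3+d^{3/2})/(d-3)$. If $\xi$ is a sufficiently skewed two-point variable, these bounds agree up to an absolute factor, for all $n$.

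## 4 The $d$-Normex approximation

### 4.1 Assumptions

Put
$$
\overline F(y)=\mathbb P(\|X\|>y),\qquad m_p(y)=\mathbb E[\|X\|^p;\,\|X\|\le y],
$$
and let $a_n$ solve $n\overline F(a_n)=1$, $n\ge2$. We use the following conditions, for some $y_0>0$.

- $(N1)$ $\|X\|$ has a continuous distribution, and $\overline F\in\mathcal{RV}_{-\alpha}$ with $\alpha>1$.
- $(N2)$ There is $\theta>0$ such that $\Sigma(y)\succeq\theta\,m_2(y)I$ for $y\ge y_0$.
- $(N3)$ There are $K$ and $\gamma>2/\alpha$ such that, for all $y\ge y_0$, $t>0$ and $z\in\mathbb R^d$,
$$
\mathbb P\big(|X-z|\le ty\ \big|\ \|X\|>y\big)\le Kt^\gamma .
$$

When $\alpha>2$, Condition $(N2)$ says that $\Sigma$ is nonsingular.

Condition $(N3)$ holds with $\gamma=1$ if $\|X\|$ has a density that is $O(\overline F(y)/y)$ at infinity. This suffices when $\alpha>2$. It holds with $\gamma=d$ if $X$ has a density that is $O(\|x\|^{-d}\overline F(\|x\|))$. This suffices for every $\alpha>1$.

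### 4.2 Rate of convergence

**Theorem 4.1.** *Assume $(N1)$–$(N3)$. There is a constant $C$, depending only on the law of $X$ and on the norm, such that*
$$
\mathsf D(S_n,N_n)\le C\,\frac{m_3(a_n)}{m_2(a_n)}\qquad\text{for all }n\ge2. \tag{6}
$$
*If moreover $\mathbb E|X|^2=\infty$, then for every fixed $n\ge2$,*
$$
|Q_{S_n}(u)-Q_{N_n}(u)|\longrightarrow0\qquad\text{as }|u|\to1. \tag{7}
$$

In the proof (Appendix B.3), we condition on $M$ and apply Lemma 2.3. The delicate event is that $M$ falls near the point where the ranks are evaluated, since $\psi$ is singular there. Condition $(N3)$ controls this event. The resulting error is then compared with the curvature of $g_{S_n}$.

The next result, proved in Appendix B.4, concerns the optimality of the rate and of the range of $\alpha$.

**Theorem 4.2.**

*(i) Assume $(N1)$ with $2<\alpha<3$, that $\Sigma$ is nonsingular, and that $X\in[0,\infty)^d$. Then $\mathsf D(S_n,N_n)\ge c\,m_3(a_n)$ for some $c>0$ and all large $n$.*

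*(ii) Let $d\ge3$, $2/3<\alpha<1$ and $\|\cdot\|=|\cdot|$. Let $X$ be rotation invariant with $\overline F(y)=y^{-\alpha}$ for $y\ge1$. Then $(N2)$ and $(N3)$ hold, but $\mathsf D(S_n,N_n)=\infty$ for every $n\ge2$.*

**Remark 4.1.**

- (i) For $2<\alpha\le3$, the bound (6) becomes
$$
\mathsf D\big(S_n/\sqrt n,\,N_n/\sqrt n\big)\le L(n)\,n^{-\frac12+\frac{3-\alpha}{\alpha}},
$$
with $L$ slowly varying. The exponent found by Kratz and Prokopenko for convex sets thus holds for all geometric quantiles at once.
- (ii) For $1<\alpha<2$, the bound is of order $a_n$, which is the scale of the fluctuations of $S_n$. It does not assert convergence as $n\to\infty$. It says that the normalized plots, although unbounded, all lie in one strip around the diagonal. By (7), each has the diagonal as an asymptote.
- (iii) For a non-atomic law with finite variance, Girard and Stupfler (2017, Theorem 2.2) prove that $(1-t)|Q_X(tv)|^2\to\frac12(\operatorname{tr}\Sigma-\langle v,\Sigma v\rangle)$ as $t\uparrow1$. Two such laws at finite distance must therefore have the same covariance. The $d$-Normex law preserves the covariance exactly. The MRV-Normex law of Kratz and Prokopenko, which replaces $M$ by a limit, is at infinite distance from $S_n$ whenever it does not.

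### 4.3 Examples

**Multivariate Pareto-Lomax distribution –** Let $X$ have density proportional to $(1+\|x\|_1)^{-\alpha-d}$ on $[0,\infty)^d$, with $\alpha>1$, and use the norm $\|\cdot\|_1$. Then $(N1)$ holds, and so does $(N3)$ with $\gamma=d$.

The direction $\Theta=X/\|X\|_1$ is uniform on the simplex and independent of $\|X\|_1$. Hence
$$
\mathbb E[XX^{\mathsf T};\,\|X\|_1\le y]=m_2(y)\,\mathbb E\,\Theta\Theta^{\mathsf T}.
$$
For $\alpha\le2$ this gives $(N2)$, since $m_2(y)\to\infty$ while $\mu(y)$ is bounded. For $\alpha>2$, the matrix $\Sigma$ is nonsingular.

Consider the three values plotted in Section 5.2 of Kratz and Prokopenko (2021).

- For $\alpha=3.5$, both distances are bounded in $n$.
- For $\alpha=2.3$, the Gaussian distance is infinite, and the $d$-Normex distance has exact order $n^{7/23}$.
- For $\alpha=1.5$, the $d$-Normex distance is $O(n^{2/3})$, and (7) holds.

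**Pareto-Lomax marginals with other dependence structures –** Let the components be independent or linked by a survival Clayton copula, with $\alpha>2$, and use $\|\cdot\|_\infty$. Conditions $(N1)$ and $(N2)$ hold. The density of $\|X\|_\infty$ is at most the sum of the marginal densities, so $(N3)$ holds with $\gamma=1$. Theorem 4.1 applies, and so does Theorem 4.2(i) when $\alpha<3$.

## 5 Conclusion

We have bounded the distance of a complete geometric QQ-plot from the diagonal. For nondegenerate vectors, the Gaussian approximation gives a finite distance under a third moment, and an infinite one if a lower moment is missing. Under $(N1)$–$(N3)$, the $d$-Normex approximation gives a finite distance for every tail index above $1$.

We have not settled the case $\alpha=1$, nor how far $(N3)$ can be weakened. It would also be natural to ask whether keeping $k$ extremes lowers the threshold to $1/k$. Finally, our results concern population quantiles, and simulated plots carry an additional sampling error.

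## A Regular variation and classical inequalities

**Regular variation –** We refer to Bingham et al. (1989, Sections 1.5–1.6). Let $h$ be positive and continuous on $[a_2,\infty)$ and regularly varying with index $\iota$. Potter's bounds state that, for each $\varepsilon>0$,
$$
c\,(y/x)^{\iota-\varepsilon}\le h(y)/h(x)\le C\,(y/x)^{\iota+\varepsilon},\qquad y\ge x\ge a_2 .
$$
In particular, $\sum_{j\ge0}h(2^jx)\le Ch(x)$ when $\iota<0$.

Under $(N1)$, Karamata's theorem shows that $m_p$ has index $(p-\alpha)_+$ and that, for $y\ge a_2$,
$$
y^p\overline F(y)\le Cm_p(y),\qquad \mathbb E[\|X\|;\,\|X\|>y]\le Cy\overline F(y). \tag{8}
$$
If $p>\alpha$, we also have $m_p(y)\le Cy^p\overline F(y)$.

**Sums of independent vectors –** Let $2<p\le3$. For independent centered vectors, Rosenthal's inequality reads
$$
\mathbb E\Big|\sum Y_i\Big|^p\le C\Big(\sum\mathbb E|Y_i|^2\Big)^{p/2}+C\sum\mathbb E|Y_i|^p .
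$$
In the setting of Lemma 2.3, with $\Gamma=\operatorname{Cov}(T)$ nonsingular, the generalized Berry–Esseen inequality (Bhattacharya and Rao 2010, Corollary 18.3) reads
$$
\sup_{A\text{ convex, Borel}}|\mathbb P(T\in A)-\mathbb P(Z\in A)|\le C(d)\,m\,\mathbb E|\Gamma^{-1/2}Y|^p. \tag{9}
$$

## B Proofs

### B.1 Proofs of the lemmas of Section 2

**Proof of Lemma 2.1 –** Suppose that $Q_X(u)-Q_{X'}(u)=tv$ with $|v|=1$ and $t>\delta$. Let $q=Q_{X'}(u)+sv$ with $0<s<t-\delta$. Along the line through the two quantiles, $q$ lies beyond the minimizer of $g_{X'}-\langle u,\cdot\rangle$, and $q+\delta v$ lies before the minimizer of $g_X-\langle u,\cdot\rangle$. Strict convexity gives
$$
\langle R_X(q+\delta v),v\rangle<\langle u,v\rangle<\langle R_{X'}(q),v\rangle .
$$
So (2) fails at every such $q$, which proves (i).

If $t>2\delta$, these points form a segment of length greater than $\delta$. One of them then has norm at least $\delta/2$, which proves (ii). For (iii), take $s$ small and use $|Q_{X'}(u)|\to\infty$. $\square$

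**Proof of Lemma 2.2 –** We may assume that $\mathsf D=\mathsf D(X,X')$ is finite. Put $g=g_{X'}$, so that $g+w$ differs from $g_X$ by a constant. On the open unit ball, the convex conjugates $g^*$ and $(g+w)^*$ have gradients $Q_{X'}$ and $Q_X$. Thus $k=g^*-(g+w)^*$ is $\mathsf D$-Lipschitz. Evaluating each conjugate at the maximizer of the other gives
$$
w(Q_X(u))\le k(u)\le w(Q_{X'}(u)). \tag{10}
$$

As $|q|\to\infty$, the variable $|q-X|-|q-X'|+\langle\psi(q),X-X'\rangle$ tends to zero. It is dominated by $2|X-X'|$, so $w(q)\to0$. By (10), $k(u)\to0$ as $|u|\to1$. Therefore $|k(u)|\le\mathsf D\,(1-|u|)$. The first claim follows by taking $u=R_X(q)$ and then $u=R_{X'}(q)$ in (10).

For (3), use $1-\langle a,b\rangle=|a-b|^2/2$ for unit vectors, together with $|\psi(q-x)-\psi(q)|\le2\min(1,|x|/|q|)$. The case $x=q$ is immediate. $\square$

**Preliminary results –** All constants in this paragraph are absolute. When $x_\perp\ne0$, the derivative of $s\mapsto\psi_v(x+sv)$ is $|x_\perp|^2/|x+sv|^3$. When $x_\perp=0$, this function is still nondecreasing. Hence, for all $x$,
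$$
\psi_v(x+\delta v)-\psi_v(x)\ge\frac{\delta\,|x_\perp|^2}{(|x|+\delta)^3}\ge0. \tag{11}
$$

Fix a smooth nonincreasing function $\eta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\tau>0$, put
$$
\chi_\tau(x)=\big(1-\eta(|x|/\tau)\big)\psi_v(x)+\eta(|x|/\tau)\,\psi_v(x+2\tau v).
$$
This function is smooth, and it equals $\psi_v$ for $|x|\ge\tau$. It satisfies
$$
\psi_v\le\chi_\tau\le\psi_v(\cdot+2\tau v),\qquad \|D^j\chi_\tau(x)\|_{\rm op}\le C(\tau+|x|)^{-j},\quad0\le j\le3. \tag{12}
$$

Write $\mathcal Rf(x,y)=f(x+y)-f(x)-Df(x)y-\frac12D^2f(x)[y,y]$. If $f$ satisfies the derivative bounds in (12), then
$$
|\mathcal Rf(x,y)|\le C|y|^p(\tau+|x|)^{-p},\qquad2\le p\le3. \tag{13}
$$
Indeed, Taylor's formula applies if $|y|\le(\tau+|x|)/2$. Otherwise we bound the four terms separately. The same argument gives (13) for $f=\psi_v$, $\tau=0$ and $x\neq0$.

For $T=Y_1+\dots+Y_m$ as in Lemma 2.3, let $Y_i'$ be independent centered Gaussian vectors with the covariance of $Y$, independent of the $Y_i$. Then $\mathbb E|Y_i'|^p\le C\,\mathbb E|Y|^p$. Put
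$$
V_i=\sum_{j\le i}Y_j+\sum_{j>i}Y_j',\qquad W_i=V_i-Y_i .
$$
Lindeberg's identity is
$$
\mathbb Ef(q-V_i)-\mathbb Ef(q-V_{i-1})=\mathbb E\,\mathcal Rf(q-W_i,-Y_i)-\mathbb E\,\mathcal Rf(q-W_i,-Y_i'). \tag{14}
$$

We also need a lower bound on the curvature.

**Lemma B.1.** *Let $W$ be either a sum of iid centered vectors bounded by $b$, or a centered Gaussian vector, in which case we put $b=0$. Let $e,v$ be orthogonal unit vectors. If $b^2+3\mathbb E|W|^2\le\rho^2$, $|q|\le\rho$ and $0<\delta\le\rho$, then*
$$
\langle R_W(q+\delta v)-R_W(q),v\rangle\ge\frac{\delta\,\mathbb E\langle W,e\rangle^2}{64\rho^3}.
$$

*Proof.* Write $x_e=\langle x,e\rangle$ and $U=q-W$. Expanding the fourth moment gives
$$
\mathbb E[W_e^2|W|^2]\le(b^2+3\mathbb E|W|^2)\,\mathbb EW_e^2\le\rho^2\,\mathbb EW_e^2 .
$$
It follows that
$$
\mathbb E[U_e^2|U|^2]\le4\,\mathbb E[(q_e^2+W_e^2)(|q|^2+|W|^2)]\le8\rho^2\,\mathbb EU_e^2 .
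$$
Under the probability weighted by $U_e^2$, the mean of $|U|+\delta$ is therefore at most $4\rho$. Jensen's inequality gives $\mathbb E[U_e^2(|U|+\delta)^{-3}]\ge(4\rho)^{-3}\mathbb EU_e^2$. We conclude by (11), since $\mathbb EU_e^2\ge\mathbb EW_e^2$. $\square$

**Proof of Lemma 2.3 –** By scaling, take $\sigma=1$. For $|q|\ge1$, apply (13) to $\psi_v$ at $q$, with $y=-T$ and $y=-Z$. The first two moments cancel, and Rosenthal's inequality gives (4). For $|q|<1$, (4) is trivial.

If $\beta_p\ge1$, then (5) follows from (4). Assume $\beta_p<1$, which forces $m\ge2$. Constants now depend on $d$ and $\theta$.

*The smooth part.* Since $1+|q|\le(1+|q-W_i|)(1+|W_i|)$, Rosenthal's inequality gives
$$
\mathbb E(1+|q-W_i|)^{-p}\le C(1+|q|)^{-p}.
$$
By (13) and (14), every $f$ satisfying the derivative bounds in (12) with $\tau=1$ obeys
$$
|\mathbb Ef(q-T)-\mathbb Ef(q-Z)|\le C\beta_p(1+|q|)^{-p}. \tag{15}
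$$
The same bound holds for partial sums. This handles $f=\chi_1$.

*The singular part.* It remains to prove (15) for
$$
f_0=\psi_v-\chi_1=\eta(|\cdot|)\,\big(\psi_v-\psi_v(\cdot+2v)\big),
$$
which is supported in the unit ball. Split $T$ into two sums, each with at least $m/3$ terms. Write their laws as $\Phi_j+\pi_j$, $j=1,2$, where $\Phi_j$ is the corresponding Gaussian law. Then
$$
\mathcal L(T)-\mathcal L(Z)=\pi_1*\Phi_2+\Phi_1*\pi_2+\pi_1*\pi_2 .
$$
The covariances of the $\Phi_j$ lie between $(\theta/3)I$ and $I$. Hence $f_0*\Phi_j$ satisfies the required derivative bounds, and (15) handles the first two terms.

For the third term, note that
$$
\psi_v=\int_0^1\big(\mathbf 1_{\{\psi_v>t\}}-\mathbf 1_{\{\psi_v<-t\}}\big)\,dt .
$$
The sets appearing here are convex, and the superlevel sets of $\eta(|\cdot|)$ are balls. Thus $f_0$ is a signed mixture of indicators of convex sets, of total mass at most $4$. So is its product with the indicator of any ball. By (9), the integrals of these functions against $\pi_j$ are at most $C\beta_p$ in absolute value, also after translation and reflection.

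This bounds $J=\iint f_0(q-x-y)\,\pi_1(dx)\pi_2(dy)$ by $C\beta_p$, which suffices for $|q|\le4$. For $|q|>4$, split the domain in two.

- On $\{|x|>|q|/4\}$, integrate first in $y$.
- On $\{|x|\le|q|/4\}$, integrate first in $x$. The integrand vanishes there unless $|y|>|q|/4$.

By Markov's and Rosenthal's inequalities,
$$
|J|\le C\beta_p\sum_{j=1,2}|\pi_j|\big(\{|x|>|q|/4\}\big)\le C\beta_p|q|^{-p}.
$$
Taking the supremum over $v$ proves (5). $\square$

### B.2 Proofs of the results of Section 3

We take $\mu=0$ and write $S=S_n$, $Z=Z_n$ and $\beta=n\mathbb E|X|^3$.

**Proof of Theorem 3.1(ii) –** Put $\sigma^2=n\operatorname{tr}\Sigma$. Let $|q|\ge\delta/2$ and $\rho=2(\sigma+|q|)$. Lemma B.1 and (5) give
$$
\langle R_Z(q+\delta v)-R_S(q),v\rangle\ge\big(\delta\theta\sigma^2/64-C(d,\theta)\beta\big)\rho^{-3}.
$$
Choose $\delta$ so that the right-hand side vanishes, and apply Lemma 2.1(ii). $\square$

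**Proof of Theorem 3.1(i) –** All constants are absolute. Put
$$
\ell_j=n\lambda_j,\qquad s^2=\sum_{j\ge4}\ell_j,\qquad h_\tau(x)=(\tau^2+|x|^2)^{-3/2},\qquad K_\tau(q)=\mathbb Eh_\tau(q-Z).
$$

*Step 1. There is $C_1$ such that, for $\tau^3\ge C_1\beta$,*
$$
\mathbb Eh_\tau(q-S)\le2K_\tau(q),\qquad|\mathbb E\chi_\tau(q-S)-\mathbb E\chi_\tau(q-Z)|\le C\beta K_\tau(q). \tag{16}
$$

We have $h_\tau(x+y)\le(1+|y|/\tau)^3h_\tau(x)$ and $\|D^jh_\tau\|_{\rm op}\le C\tau^{-j}h_\tau$ for $j\le3$. Treating $|y|\le\tau$ and $|y|>\tau$ separately, we obtain
$$
|\mathcal Rh_\tau(x,y)|\le C\tau^{-3}|y|^3h_\tau(x).
$$
Use (14) with $Y_i=X_i$, and put $A=\max_i\mathbb Eh_\tau(q-W_i)<\infty$. If $C_1$ is large, then for $0\le i\le n$,
$$
\mathbb Eh_\tau(q-V_i)\le K_\tau(q)+C\beta\tau^{-3}A\le K_\tau(q)+A/32 .
$$
For large $C_1$ we also have $\mathbb P(|Y_i'|\le\tau)\ge1/2$. Since $V_{i-1}=W_i+Y_i'$, this gives $\mathbb Eh_\tau(q-W_i)\le16\,\mathbb Eh_\tau(q-V_{i-1})$. Hence $A\le32K_\tau(q)$. The first bound in (16) follows, and the second follows from (13) and (14).

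*Step 2. We have*
$$
K_0(q)\le CK_s(q), \tag{17}
$$
$$
\langle R_Z(q+\delta v)-R_Z(q),v\rangle\ge c\,\delta s^2K_\tau(q)\quad\text{for }\tau\ge\max(\delta,s). \tag{18}
$$

Put $U=q-Z$ and $\phi(t)=\mathbb Ee^{-t|U|^2}$. Then
$$
K_\tau(q)=\frac{2}{\sqrt\pi}\int_0^\infty t^{1/2}e^{-t\tau^2}\phi(t)\,dt .
$$
Under the probability weighted by $e^{-t|U|^2}$, the vector $U$ is Gaussian, and its covariance has eigenvalues $\ell_j/(1+2t\ell_j)$. Consequently
$$
-\frac{t\phi'(t)}{\phi(t)}\ge\sum_j\frac{t\ell_j}{1+2t\ell_j}\ge\frac74\qquad\text{for }t\ge t_0:=14/s^2 .
$$
For the last inequality, use the first four terms if $2t\ell_4\ge7$. Otherwise the terms with $j\ge4$ sum to at least $ts^2/8$.

Thus $t^{7/4}\phi(t)$ is nonincreasing beyond $t_0$, and
$$
\int_{t_0}^\infty t^{1/2}\phi(t)\,dt\le4t_0^{3/2}\phi(t_0)\le6\int_0^{t_0}t^{1/2}\phi(t)\,dt .
$$
This proves (17).

The same weighted law gives, since $\ell_j\le s^2$ for $j\ge4$,
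$$
\mathbb E\big[|U_\perp|^2e^{-t|U|^2}\big]\ge\phi(t)\sum_{j\ge2}\frac{\ell_j}{1+2t\ell_j}\ge\frac{s^2\phi(t)}{1+2ts^2}.
$$
Integrate against $t^{1/2}e^{-t\tau^2}$ over $[0,\tau^{-2}]$. As $\phi$ is nonincreasing, this interval carries at least a fixed fraction of the integral for $K_\tau(q)$. Hence $\mathbb E[|U_\perp|^2h_\tau(U)]\ge cs^2K_\tau(q)$ for $\tau\ge s$. Now (11) gives (18).

*Step 3.* Put $\delta=C_2\beta/s^2$, with $C_2\ge C_1$ large.

Suppose first that $\delta\le s$, and take $\tau^3=C_1\beta$. Since $|\chi_\tau-\psi_v|\le C\tau^3h_\tau$, the bounds (16) and (17) give
$$
|R_S(q)-R_Z(q)|\le C\beta K_\tau(q)\le C\beta K_0(q)\le C\beta K_s(q).
$$
By (18) with $\tau=s$, we get $\langle R_Z(q+\delta v)-R_S(q),v\rangle\ge(cC_2-C)\beta K_s(q)\ge0$.

Suppose now that $\delta>s$. Then $\delta^3\ge C_2\beta$, so we may take $\tau=\delta$. By (12) and (16),
$$
\langle R_S(q),v\rangle\le\langle R_Z(q+2\delta v),v\rangle+C\beta K_\delta(q).
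$$
Moreover $K_\delta(q)\le27K_\delta(q+2\delta v)$. Applying (18) at $q+2\delta v$, we get $\langle R_Z(q+3\delta v)-R_S(q),v\rangle\ge0$ for $C_2$ large.

In both cases, Lemma 2.1(i) gives $\mathsf D(S,Z)\le3\delta$. $\square$

**Proof of Proposition 3.1 –** Let $w(q)=\mathbb E|q-S|-\mathbb E|q-Z|$.

(i) As $r\to\infty$,
$$
r^2\Big(|rv-x|-r+\langle x,v\rangle-\frac{|x_\perp|^2}{2r}\Big)\to\frac{\langle x,v\rangle|x_\perp|^2}{2},\qquad r^2\big(1-\psi_v(rv-x)\big)\to\frac{|x_\perp|^2}2 .
$$
These expressions are dominated by $C|x|^3$ and $2|x|^2$, respectively. Hence $r^2w(rv)\to\frac n2\mathbb E[\langle X,v\rangle|X_\perp|^2]$. Also, $r^2(1-\langle R(rv),v\rangle)\to\frac n2\mathbb E|X_\perp|^2$ for both $R=R_S$ and $R=R_Z$. Lemma 2.2 gives the claim.

(ii) Suppose that $\mathsf D(S,Z)<\infty$. Lemma 2.2 gives $|w(q)|\le C\min(1,|q|^{-2})$. Since $d\ge2$, it follows that $|\mathbb Ew(rG)|\le C_\varepsilon r^{-2+\varepsilon}$ for $0<\varepsilon<1$.

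The formula $|x|=c\int_0^\infty(1-e^{-t|x|^2})t^{-3/2}dt$ shows that $\mathbb E|rG-x|=r\varphi(|x|^2/r^2)$, where
$$
\varphi(z)=c\int_0^\infty\Big(1-(1+2t)^{-d/2}e^{-zt/(1+2t)}\Big)t^{-3/2}\,dt .
$$
The function $\Psi(z)=\varphi(0)+\varphi'(0)z-\varphi(z)$ is increasing, and $0<\Psi(z)\le Cz^2$ for $z>0$. As $\mathbb E|S|^2=\mathbb E|Z|^2$, we obtain for $r\ge1$
$$
\Psi(1)\,\mathbb P(|S|>r)\le\mathbb E\Psi(|S|^2/r^2)=\mathbb E\Psi(|Z|^2/r^2)-r^{-1}\mathbb Ew(rG)\le C_\varepsilon r^{-3+\varepsilon}.
$$
So $S$, and hence $X$, has all moments of order less than $3$. $\square$

### B.3 Proof of Theorem 4.1

Constants depend on the law of $X$ and on the norm, but not on $n$, $q$ or $\delta$. We may assume that $y_0\ge a_2$ and, after decreasing $\gamma$, that $2/\alpha<\gamma<2$.

**Notations and first estimates –** Put
$$
a=\max(a_n,y_0),\qquad\nu(y)=n\overline F(y),\qquad\Lambda(y)=nm_2(y),\qquad\kappa(y)=\frac{m_3(y)}{m_2(y)},\qquad s=a+\Lambda(a)^{1/2}.
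$$
Since $a=a_n$ for all but finitely many $n$, we have $c\le\nu(a)\le1$ and $\kappa(a)\le C\kappa(a_n)$. The index of $\kappa$ is at most $1$. Because $\alpha>1$, the function $\kappa\overline F$ therefore has *negative index*.

By (8), for $y\ge y_0$,
$$
y^2\nu(y)\le C\Lambda(y),\qquad n|\mu(y)-\mu|\le Cy\nu(y). \tag{19}
$$
In particular $s^2\asymp\Lambda(a)$. For $r\ge s$, we have $\Lambda(r)\le\Lambda(a)+r^2\nu(a)\le2r^2$. Thus $\Lambda(s)\asymp s^2$ as well.

Write $S=S_n-n\mu$ and $N=N_n-n\mu$. Let $T_y$ be the centered sum of $n-1$ iid vectors from the law truncated at $y$, and let $T'_y$ be its Gaussian counterpart. Given $M$, the vectors $S$ and $N$ are distributed as $B+T_H$ and $B+T'_H$, where
$$
B=M-\mu+(n-1)(\mu(H)-\mu).
$$
With $e_y=R_{T_y}-R_{T_y'}$, it follows that
$$
R_S(q)-R_N(q)=\mathbb E\,e_H(q-B).
$$
By $(N2)$ and (5), for $y\ge y_0$ and $2<p\le3$,
$$
|e_y(z)|\le C\,nm_p(y)\,\big(\Lambda(y)^{1/2}+|z|\big)^{-p}. \tag{20}
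$$
By (19), on the event $\{H\ge y_0\}$,
$$
|B-M|\le C(1+H\nu(H)),\qquad|B|\le CH(1+\nu(H)). \tag{21}
$$

**The error on the ranks –** Put $\rho=s+|q|$. We claim that
$$
|R_S(q)-R_N(q)|\le C\kappa(a)\,\Lambda(\rho)\rho^{-3}. \tag{22}
$$
We split $\mathbb E|e_H(q-B)|$ into four parts according to the size of $H$.

*Part 1: $H\le y_0$.* Here $|B|\le Cn$. Also $s\le Cn$, because $a_n\le n\mathbb E\|X\|$ and $m_2(a)\le a\mathbb E\|X\|$. By (4) and $|e_H|\le2$, we have $|e_H(z)|\le Cn^3(n+|z|)^{-3}$. Since $\rho\le C(n+|q-B|)$, this part is at most
$$
Cn^3(1-\overline F(y_0))^n\rho^{-3}\le C\rho^{-3}.
$$

*Part 2: $y_0<H\le a$.* Here $\nu(H)\ge c$. Potter's bounds give $a/H\le C\nu(H)$ and $\Lambda(a)/\Lambda(H)\le C(a/H)^2$. Hence $s\le C\nu(H)\Lambda(H)^{1/2}$. By (21), $|B|\le Cs\nu(H)$, and so
$$
\rho\le s+|B|+|q-B|\le C\nu(H)^2\big(\Lambda(H)^{1/2}+|q-B|\big).
$$
Apply (20) with $p=3$. Since $\mathbb P(\nu(H)>t)\le e^{-t}$, this part is at most
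$$
Cnm_3(a)\rho^{-3}\,\mathbb E\nu(H)^6\le C\kappa(a)\Lambda(a)\rho^{-3}.
$$

*Part 3: $a<H\le\varepsilon_0\rho$.* Here $|B|\le CH$. Fix $\varepsilon_0\in(0,1)$ so small that $|B|\le\rho/2$. As $\Lambda(H)^{1/2}\ge cs$, we have $\Lambda(H)^{1/2}+|q-B|\ge c\rho$. By (20) with $p=3$, this part is at most
$$
C\rho^{-3}\,\mathbb E[\kappa(H)\Lambda(H);\,a<H\le\rho]. \tag{23}
$$
In (23), $\Lambda(H)\le\Lambda(\rho)$. Since $\mathbb P(H>y)\le\nu(y)$ and $\kappa\overline F$ has negative index,
$$
\mathbb E[\kappa(H);\,H>a]\le C\sum_{j\ge0}\kappa(2^ja)\nu(2^ja)\le C\kappa(a).
$$

*Part 4: $H>r_0:=\max(a,\varepsilon_0\rho)$.* Note that $r_0\asymp\rho$. Consider a shell $r<H\le2r$, with $r=2^jr_0$, and put $\sigma=\Lambda(r)^{1/2}$. By (19), (21) and $\nu(r)\le1$, we have $|B-M|\le C\sigma$. On this shell, (20) therefore gives
$$
|e_H(q-B)|\le Cnm_p(r)(\sigma+|q-M|)^{-p}.
$$
The law of $M$ is at most $n$ times that of $X$. By $(N3)$, and since $\gamma<p$,
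$$
\begin{aligned}
\mathbb E[(\sigma+|q-X|)^{-p};\,\|X\|>r]&=p\int_0^\infty\frac{\mathbb P(|X-q|\le t,\ \|X\|>r)}{(\sigma+t)^{p+1}}\,dt\\
&\le C\sigma^{\gamma-p}r^{-\gamma}\overline F(r).
\end{aligned}
$$
The shell thus contributes at most $C\,\Xi(r)\Lambda(r)r^{-3}$, where
$$
\Xi(r)=nm_p(r)\,\nu(r)\,\Lambda(r)^{(\gamma-p-2)/2}\,r^{3-\gamma}.
$$

The function $\Xi$ is a power of $n$ times a fixed regularly varying function. Its index is
$$
1-\frac{\alpha\gamma}2+\frac{\alpha(p-2)}2\quad\text{if }\alpha<2,\qquad\quad(p-\alpha)_++3-\alpha-\gamma\quad\text{if }\alpha\ge2 .
$$
If $\alpha\ge3$, choose $p=3$. Otherwise choose $p$ slightly larger than $\max(2,\alpha)$. The index is then negative, because $\gamma>2/\alpha$, and because $2/\alpha\ge3-\alpha$ when $\alpha\ge2$.

With this choice, Appendix A gives $m_p(s)s^{3-p}\le Cm_3(s)$. Using $r\ge\varepsilon_0s$ and $\Lambda(s)\asymp s^2$, we get
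$$
\Xi(r)\le C\,\Xi(s)\le Cnm_p(s)s^{1-p}\nu(s)\le C\kappa(s)\nu(s)\le C\kappa(a).
$$
Finally, $m_2(r)r^{-3}$ has negative index. Summing over the shells bounds Part 4 by
$$
C\Lambda(\rho)\rho^{-3}\sup_{r\ge r_0}\Xi(r)\le C\kappa(a)\Lambda(\rho)\rho^{-3}. \tag{24}
$$
The four parts together prove (22).

**The curvature –** The event $\{H\le\rho\}$ has probability at least $(1-1/n)^n\ge1/4$. Given this event, $S=n(\mu(\rho)-\mu)+W$, where $W$ is a sum of $n$ iid centered vectors bounded by $C\rho$. Moreover,
$$
n|\mu(\rho)-\mu|\le C\rho,\qquad\mathbb E|W|^2\le C\Lambda(\rho)\le C\rho^2,\qquad\operatorname{Cov}(W)\succeq\theta\Lambda(\rho)I .
$$
Apply Lemma B.1 with $C\rho$ in place of $\rho$. By (11), the complementary event contributes a nonnegative amount. Hence
$$
\langle R_S(q+\delta v)-R_S(q),v\rangle\ge c\,\delta\,\Lambda(\rho)\rho^{-3},\qquad0<\delta\le2\rho. \tag{25}
$$

**End of the proof –** Take $\delta=C_3\kappa(a)$ with $C_3$ large. If $|q|\ge\delta/2$, then $\delta\le2\rho$, so (22) and (25) give (2) for the pair $(S,N)$. Lemma 2.1(ii) proves (6).

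Now fix $n$ and assume $\mathbb E|X|^2=\infty$, so that $\Lambda(\rho)\to\infty$ as $|q|\to\infty$. Each of the four parts is then $o(\Lambda(\rho)\rho^{-3})$. This is clear for Parts 1 and 2. It follows from (23) by dominated convergence for Part 3, and from (24) and $\Xi(r)\to0$ for Part 4. By (25), for every fixed $\delta>0$, condition (2) holds for all large $|q|$. Lemma 2.1(iii) proves (7). $\square$

### B.4 Proof of Theorem 4.2

**Proof of (i) –** We keep the notations $S,N,B,T_y,T_y'$ of Appendix B.3. The estimate (21) used only $(N1)$.

Fix a smooth function $\zeta\ge0$, not identically zero, with compact support in $(0,\infty)^d$. Put $f(x)=\int e^{i\langle\xi,x\rangle}\zeta(\xi)\,d\xi$. Away from the origin, the Fourier transform of $|\cdot|$ is a nonzero multiple of $|\xi|^{-d-1}$. Hence $f(x)=\int|q-x|\,\omega(q)\,dq$ for some Schwartz function $\omega$.

Both $S$ and $N$ are centered. Applying Lemma 2.2 to $S/\sqrt n$ and $N/\sqrt n$, and integrating against $\omega$, we get
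$$
\Big|\int\zeta(\xi)\,\mathbb EJ(\xi)\,d\xi\Big|\le\|\omega\|_{L^1}\frac{\mathsf D(S,N)}{\sqrt n}, \tag{26}
$$
where
$$
J(\xi)=\mathbb E\big[e^{i\langle\xi,S\rangle/\sqrt n}-e^{i\langle\xi,N\rangle/\sqrt n}\,\big|\,M\big].
$$
The estimates below are uniform for $\xi$ in the support of $\zeta$.

By (14), $|J|\le Cn^{-1/2}m_3(\max(H,a_2))$. Fix $A\ge2$ and let $E=\{a_n/A\le H\le Aa_n\}$. Regular variation and a dyadic sum give, for large $n$,
$$
\mathbb E[|J|;\,E^c]\le C\big(A^{\alpha-3}+A^{3-2\alpha}\big)n^{-1/2}m_3(a_n), \tag{27}
$$
with $C$ independent of $A$.

On $E$, (21) gives $B=O(a_n)=o(\sqrt n)$. For $y\in[a_n/A,Aa_n]$, a summand $Y$ of $T_y$ satisfies $\mathbb E|Y|^4\le Cym_3(y)$. Therefore
$$
\log\mathbb Ee^{i\langle\xi,Y\rangle/\sqrt n}=-\frac{\langle\xi,\Sigma(y)\xi\rangle}{2n}-\frac{i\,\mathbb E\langle\xi,Y\rangle^3}{6n^{3/2}}+O\Big(\frac{ym_3(y)}{n^2}\Big).
$$
Since $X$ is nonnegative, $\langle\xi,X\rangle\ge c\|X\|$. Centering changes the third moment by $O(1)$, while $m_3(y)\to\infty$. Thus $\mathbb E\langle\xi,Y\rangle^3\asymp m_3(y)=o(\sqrt n)$. Uniformly on $E$, with $y=H$, we obtain
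$$
J(\xi)=-\frac{i}{6\sqrt n}\,e^{-\langle\xi,\Sigma\xi\rangle/2}\,\mathbb E\langle\xi,Y\rangle^3\,(1+o(1)).
$$
For large $n$, it follows that $-\operatorname{Im}J\ge cn^{-1/2}m_3(H)$ on $E$, with $c$ independent of $A$.

Now $\mathbb P(a_n\le H\le2a_n)\to e^{-2^{-\alpha}}-e^{-1}>0$. Choosing $A$ large in (27), we get $-\operatorname{Im}\mathbb EJ\ge cn^{-1/2}m_3(a_n)$. The claim follows from (26). $\square$

**Proof of (ii) –** Rotation invariance gives $\mu(y)=0$ and $(N2)$. The density of $X$ gives $(N3)$ with $\gamma=d>2/\alpha$.

Fix $n\ge2$; constants may now depend on $n$. Write $S_n=M+T$ and $N_n=M+T'$. Given $M$, both $T$ and $T'$ are rotation invariant, with the same second moment $\sigma^2\le CH^{2-\alpha}$. As $\alpha>2/3$, we have $\mathbb EH^{1-\alpha/2}<\infty$. So $S_n-N_n$ is integrable and centered.

Suppose that $\mathsf D(S_n,N_n)<\infty$, and let $w$ be as in Lemma 2.2. The conditional second moments of $S_n$ and $N_n$ are at most $nH^2$. By that lemma and Jensen's inequality,
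$$
|w(q)|\le C\,\mathbb E\min(1,nH^2/|q|^2)\le C|q|^{-\alpha}.
$$
Hence
$$
|\mathbb Ew(rG)|\le Cr^{-\alpha}. \tag{28}
$$

Put $f_r(x)=\mathbb E|rG-x|$, and let $\Delta$ be the Laplacian. The distribution $-\Delta^2|x|$ equals $8\pi$ times the Dirac mass if $d=3$, and $(d-1)(d-3)|x|^{-3}$ if $d\ge4$. Thus $-\Delta^2f_r(x)=r^{-3}k(x/r)$, where $k$ is continuous and $0<k(x)\le C(1+|x|)^{-3}$.

Applying Green's formula twice gives Pizzetti's formula with remainder. The mean of a smooth function $f$ on the sphere with center $x$ and radius $t$ equals
$$
f(x)+\frac{t^2}{2d}\Delta f(x)+t^4\int\Delta^2f(x+tz)\,\varpi(dz),
$$
where $\varpi$ is a nonzero finite positive measure on the unit ball, depending only on $d$.

Apply this formula conditionally on $M$. The first two terms are the same for $T$ and $T'$, so
$$
-\mathbb Ew(rG)=I(T)-I(T'),\qquad I(V):=r^{-3}\,\mathbb E\Big[|V|^4\int k\Big(\frac{M+|V|z}{r}\Big)\varpi(dz)\Big].
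$$

For large $r$, the event $\{r\le H\le2r\}$ has probability at least $cr^{-\alpha}$. On it, $|M|+|T|\le2nr$ and $\mathbb E[|T|^4\mid M]\ge m_4(H)\ge cr^{4-\alpha}$. Therefore $I(T)\ge cr^{1-2\alpha}$.

For the Gaussian vector $T'$, separate the cases $|T'|\le H/2$ and $|T'|>H/2$. Given $M$, the first contributes at most $C\sigma^4(r+H)^{-3}$. The second contributes at most $C_jr^{-3}\sigma^4(\sigma/H)^j$, for any $j>0$. Taking $j=6/\alpha$ bounds it by $C\sigma^4(rH)^{-3}\le C\sigma^4(r+H)^{-3}$, for $r\ge1$. Hence
$$
I(T')\le C\,\mathbb E\big[H^{4-2\alpha}(r+H)^{-3}\big]\le Cr^{1-3\alpha}.
$$

It follows that $-\mathbb Ew(rG)\ge cr^{1-2\alpha}$ for large $r$. Since $\alpha<1$, this contradicts (28). $\square$
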